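# The Exact Worst-Case Relay–Server Load Region of Hierarchical Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hierarchical multi-task learning (MTL) system of Hu, Li, Cheng and Wu. In it, $K$ users reach a server through $H$ relays, and each user needs its own output of a global update function of $K$ intermediate values (IVs) of $V$ bits each. Earlier coded schemes and lower bounds make every relay recover every IV. We drop this requirement and determine the exact region of uplink and downlink loads between the relays and the server, for every fixed topology in which no relay reaches all users. The region is for one iteration with $V\to\infty$, in the worst case over the update function. As in the original model, the relay-to-user load is $K$ and users decode from relay messages alone.

Two schemes attain the region. In the first, only a set of relays that covers the users recovers the IVs. In the second, the server broadcasts masked models, which also act as a hash for the largest relay. At uplink load $K$, it attains the downlink load $K-n_{\max}$ for every update function, whereas recovery at all relays needs $K-n_{\min}$. Here $n_{\max}$ and $n_{\min}$ are the largest and smallest numbers of users at a relay. The matching lower bound holds for almost all update functions, against arbitrary nonlinear schemes. On the example network of Hu et al., the load pair falls from $(8.5,7)$ to $(5.5,5)$, while the best pair with recovery at all relays is $(7,7)$.

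## I. Introduction

Distributed multi-task learning (MTL) trains a separate model for each user and couples the models through a global update [2]. In each iteration, every user produces an intermediate value (IV) and must then obtain a new model that depends on all the IVs. Since the models differ, plain forwarding costs $K$ units in each direction for $K$ users.

Hu, Li, Cheng and Wu [1] studied this problem with a layer of $H$ relays between the users and the server. Their main theorem gives achievable relay–server loads for any topology and any global update function. They also proved lower bounds within an additive gap $n_{\min}$, the smallest number of users at a relay, and closed the gap for symmetric topologies.

Both their scheme and their bounds require every relay to recover all the IVs. The learning task does not need this: it only needs each user to obtain its model. We find the optimal loads for that task. To keep the original formulation as a special case, we allow any prescribed set $P$ of relays that must recover all the IVs. Thus $P=[H]$ is the setting of [1], and $P=\emptyset$ imposes only the users' demands. We make the following contributions.

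- We give two zero-error schemes for arbitrary update functions (Theorem 1). As the IV length $V$ grows, the loads of the first never exceed those of [1, Theorem 1], and for $P=\emptyset$ both loads can lie strictly below the lower bounds of [1]. For $P=\emptyset$, the second attains $(K,K-n_{\max})$, where $n_{\max}$ is the largest number of users at a relay. Its downlink load can be $K-1$ times smaller than that of any scheme in which all relays recover the IVs.

- We prove that these schemes give the whole worst-case load region, for every fixed topology in which no relay reaches all users (Theorem 2 and Corollary 1). The lower bound keeps the user links of [1]: the relay-to-user load is essentially $K$, and users decode only from relay messages. For large $V$, it holds for almost every update function and matches the schemes to within $O(\log V)$ bits.

- We evaluate the region for $P=\emptyset$ on the symmetric topologies where the scheme of [1] is optimal for $P=[H]$. The uplink load strictly decreases whenever each user has between $2$ and $H-1$ relays (Theorem 3). For $P=\emptyset$, we also make the second scheme explicit for affine and Lipschitz updates, and show that minimizing the uplink load is NP-hard.

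*Related Works:* Coded distributed computing was introduced in [3]. The closest successor of [1] that we know of is by Cheng, Wang, Zhang and Wu [4]. They attain the lower bounds of [1] under a condition on the data placement, again with every node recovering every IV.

The case $P=[H]$ is in fact a classical data exchange problem. Its solution follows from Wyner, Wolf and Willems [5]; see also Timo et al. [6, Theorem 1]. When a given subset of terminals must recover the data, the optimal rates are given by the linear program of Csiszár and Narayan [7], for which Milosavljevic et al. [8] give efficient algorithms and codes. Our first scheme applies these known coding ideas to a covering set of relays. We claim no novelty for that linear program, for the hashing argument, or for the case $P=[H]$. The new parts are the second scheme and the proof that no further scheme enlarges the region.

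The downlink is related to computation broadcast. Sun and Jafar [9] solved the linear case with two receivers, and their codes add side information to a demanded value. Our masks are a nonlinear form of that idea. Malak et al. [10] give graph-based bounds for nonlinear demands, and Ravi and Dey [11] study two terminals computing through a relay. Our coloring step follows Witsenhausen [12]. Counting arguments for random functions are standard in communication complexity [13], and Han and Kobayashi [14] identified when computing a function at one receiver is as costly as recovering its inputs. Our lower bound must also handle the freedom to choose which nodes compute, a choice that may vary with the input.

Section II states the problem and Section III treats an example. Section IV gives the schemes and the main results, Section V compares loads numerically, and Section VI concludes. The remaining proofs are in the appendices.

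*Notations:* We write $[a]=\{1,\dots,a\}$, and logarithms have base 2. For a vector $v$ and an index set $J$, let $v_J=(v_k)_{k\in J}$. For numbers $R_i$, let $R(B)=\sum_{i\in B}R_i$. We set $\binom ab=0$ when $a<b$.

## II. System Model and Problem Definition

### A. Preliminary: Distributed MTL Algorithms

Let $Q=\mathbb F_{2^V}$ and $q=2^V$. We consider one iteration.

**Local Update:** User $k\in[K]$ computes an IV $v_k\in Q$ from its data. We call $v=(v_1,\dots,v_K)$ the *input*.

**Global Update:** The new models are
$$(w_1,\dots,w_K)=\phi(v)=(\phi_1(v),\dots,\phi_K(v)).$$
As in [1], the update function $\phi:Q^K\to Q^K$ is arbitrary. It is known when the scheme is designed.

### B. System Model

*1) Network Topology:* Relay $i\in[H]$ is connected to a set $\mathcal N_i\subseteq[K]$ of users. Following [1], we assume throughout that $\bigcup_i\mathcal N_i=[K]$ and that $\mathcal N_i\ne[K]$ for all $i$. Let $n_i=|\mathcal N_i|$, with minimum $n_{\min}$ and maximum $n_{\max}$. Let $\mathcal A_k=\{i:k\in\mathcal N_i\}$ be the set of relays of user $k$. For $B,S\subseteq[H]$, define
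$$e(B)=|\{k:\mathcal A_k\subseteq B\}|,\qquad 
\nu(S)=\begin{cases}\min_{i\in S}n_i,&S\neq\emptyset,\\ n_{\max},&S=\emptyset.\end{cases}$$
In particular, $e([H]\setminus\{i\})=K-n_i$.

**Definition 1 (Cover).** A set $S\subseteq[H]$ is a *cover* if $\bigcup_{i\in S}\mathcal N_i=[K]$.

*2) Learning Model:* Each user $k$ must obtain $w_k$. In addition, each relay in a prescribed set $P\subseteq[H]$ must recover $v$. The relays and the server may perform any computation.

*3) Communication Model:* The links and their order of use are those of [1].

**Uplink Communication:** User $k$ sends $v_k$ to its relays, so the user-to-relay load is $K$. The relays could simulate any other user encoder. Relay $i$ sends the server a message $X_i=\psi_i(v_{\mathcal N_i})$ of $T_i$ bits.

**Downlink Communication:** The server broadcasts a message $X_0=\psi_0(X_1,\dots,X_H)$ of $T_0$ bits. The *view* of relay $i$ is
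$$Z_i(v)=(v_{\mathcal N_i},X_0).$$
Relay $i$ broadcasts a message $g_i(Z_i)$ of $b_i$ bits to its users. User $k$ outputs $\xi_k\big((g_i(Z_i))_{i\in\mathcal A_k}\big)$, and each relay $i\in P$ outputs an estimate of $v$ computed from $Z_i$.

A *scheme* is a collection of such maps. They may be nonlinear and may depend on $\phi$. The scheme is *correct at* $v$ if all its outputs are right on input $v$.

**Definition 2 (Load Region).** A pair $(L_{\rm up},L_{\rm down})$ is *achievable* if, for every $\epsilon>0$ and all sufficiently large $V$, every $\phi$ has a scheme that is correct at all inputs and satisfies
$$\sum_{i=1}^HT_i\le(L_{\rm up}+\epsilon)V,\qquad T_0\le(L_{\rm down}+\epsilon)V,\qquad \sum_{i=1}^Hb_i\le(K+\epsilon)V.$$
The set of achievable pairs is denoted by $\mathcal L(P)$.

**Example 1 (Earlier Schemes).** Uncoded forwarding, with the update done at the server, attains $(K,K)$ for $P=\emptyset$. For $P=[H]$, let $\mathcal I_z=\{k:|\mathcal A_k|=z\}$. Then [1, Theorem 1] attains
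$$L_{\rm up}=\sum_{z=1}^{H-1}\sum_{i=1}^H\alpha_i^z\max_j|(\mathcal N_i\setminus\mathcal N_j)\cap\mathcal I_z|,\qquad 
L_{\rm down}=K-\sum_{z=1}^{H-1}\min_i|\mathcal N_i\cap\mathcal I_z|, \tag{1}$$
where the weights $\alpha_i^z\ge0$ satisfy $\sum_{i\in\mathcal A_k}\alpha_i^z\ge1$ for $k\in\mathcal I_z$. With $r=\frac1K\sum_k|\mathcal A_k|$, the lower bounds of [1, Theorem 2] for $P=[H]$ are
$$L_{\rm up}\ge\frac{K(H-r)}{H-1},\qquad L_{\rm down}\ge K-n_{\min}. \tag{2}$$

## III. A Motivating Example

We use the network of [1, Section III], which has $K=10$, $H=5$ and
$$\mathcal N_1=\{1,3,5,6,8,9,10\},\quad \mathcal N_2=\{1,2,3,4,10\},\quad \mathcal N_3=\{2,4,5\},$$
$$\mathcal N_4=\{6,7,9,10\},\quad \mathcal N_5=\{1,2,6,7,8\}.$$
The scheme of [1] attains $(8.5,7)$, and the bounds (2) are $(6.5,7)$. We take $P=\emptyset$.

**Uplink Communication:** The set $S=\{1,2,5\}$ is a cover, so it suffices for these three relays to learn $v$. Let the five relays send linear hashes of their IVs at rates
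$$R=(5/2,\ 1/2,\ 1,\ 1,\ 1/2).$$
Section IV shows that this is enough if $R(B)\ge e(B)$ for every $B\not\supseteq S$. These inequalities hold:

- A single relay has $e(B)=0$, and a pair has $e(B)\le1\le R(B)$.
- A triple without relay 1 has $e(B)\le2\le R(B)$.
- A triple other than $S$ that contains relay 1 has $e(B)\le4\le R(B)$.
- Omitting only relay 1, 2 or 5 gives $R(B)=e(B)=3$, $5$ or $5$, respectively.

**Downlink Communication:** Each relay in $S$ lacks at most five IVs, so the server broadcasts a hash of rate 5. The relays in $S$ decode $v$ and serve all the users. The load pair is $(5.5,5)$.

A different scheme lowers the downlink load further. Forward all ten IVs to the server. The largest relay, relay 1, lacks only $v_2,v_4,v_7$. The server computes the models and broadcasts
$$Y_k=w_k+h_k(v_k),\qquad k\in\{2,4,7\},$$
for suitable functions $h_k$. Any relay of user $k$ knows $v_k$ and can remove the mask. Relay 1 instead treats the three symbols as equations in its three unknowns, solves them, and serves the other seven users.

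The masks are needed because $w_2,w_4,w_7$ alone may tell relay 1 nothing new. We show below that, for every $\phi$, some choice of masks leaves so few solutions that $O(\log V)$ extra bits identify the right one. The load pair is $(10,3)$.

## IV. The Proposed Coded Schemes

### A. The Cover Scheme

Fix a cover $S\supseteq P$. Let $R$ be an optimal solution of the linear program of [7], which here reads
$$U(S)=\min\Big\{\sum_{i=1}^HR_i:\ R_i\ge0,\ \ R(B)\ge e(B)\text{ for all }B\subseteq[H]\text{ with }S\not\subseteq B\Big\}. \tag{3}$$
Assigning each user to one of its relays gives a feasible point, so $U(S)\le K$. Put $c=\lceil\log H\rceil+1$, and regard IVs as binary vectors.

**Uplink Communication:** Relay $i$ sends $X_i=G_iv_{\mathcal N_i}$, where $G_i$ is a binary matrix with $T_i=\lceil R_iV\rceil+c$ rows. Write $\Gamma v=(X_1,\dots,X_H)$. We claim that the matrices can be chosen so that, for every $i\in S$, the map $\Gamma$ is injective on
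$$W_i=\{x\in Q^K:x_{\mathcal N_i}=0\}.$$

Choose all entries independently and uniformly. For a nonzero $x\in\bigcup_{i\in S}W_i$, the set $B=\{j:x_{\mathcal N_j}\ne0\}$ is nonempty and does not contain $S$. Therefore
$$\Pr[\Gamma x=0]=2^{-T(B)}\le2^{-e(B)V-c|B|}.$$
At most $2^{e(B)V}$ vectors give the same $B$, since $x_k\neq0$ forces $\mathcal A_k\subseteq B$. The probability of failure is thus at most
$$\sum_{B\ne\emptyset}2^{-c|B|}=(1+2^{-c})^H-1\le\exp(1/2)-1<1,$$
which proves the claim.

**Downlink Communication:** The server sends $X_0=G_0\Gamma v$, where $G_0$ has $T_0=(K-\nu(S))V+c$ rows. The set $\bigcup_{i\in S}\Gamma W_i$ has at most $H2^{(K-\nu(S))V}$ elements. A uniform $G_0$ therefore maps one of its nonzero elements to zero with probability at most $H2^{-c}\le1/2$. Fix a $G_0$ for which this does not happen.

Two inputs with the same view at relay $i\in S$ differ by an element of $W_i\cap\ker(G_0\Gamma)=\{0\}$. Hence every relay in $S$ recovers $v$ and can compute $\phi(v)$. Each user receives its model from one relay in $S$.

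### B. The Masking Scheme

Let $P'=P$ if $P\ne\emptyset$. Otherwise, let $P'$ consist of one relay with $n_{\max}$ users. In both cases $\min_{i\in P'}n_i=\nu(P)$. Let $D$ be the set of users with no relay in $P'$, and let $d=|D|$.

**Uplink Communication:** Each IV is forwarded by one relay, so the server learns $v$ from $KV$ bits.

**Downlink Communication:** Given functions $h_k:Q\to Q$ for $k\in D$, put
$$Y(v)=\big(\phi_k(v)+h_k(v_k)\big)_{k\in D}.$$
For $i\in P'$, $a\in Q^{\mathcal N_i}$ and $y\in Q^D$, define the *list*
$$\Lambda(i,a,y)=\{v\in Q^K: v_{\mathcal N_i}=a,\ Y(v)=y\}.$$
Each mask depends on only one IV. Even so, $Y$ shrinks every list almost as much as an ideal hash of $d$ symbols would.

**Lemma 1.** For every $\phi$, there are functions $h_k$ such that all the lists satisfy
$$|\Lambda(i,a,y)|\le 4H\,(KV)^d\,q^{K-n_i-d}.$$

*Proof:* Choose all values $h_k(x)$ independently and uniformly, and put $m=KV$. For $u\in Q^m$, let $s(u)$ be the number of distinct entries of $u$. Then
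$$\sum_{u\in Q^m}q^{-s(u)}\le m!\le m^m. \tag{4}$$
Indeed, given $u_1,\dots,u_{t-1}$, at most $t-1$ values of $u_t$ repeat an entry, and each of the at most $q$ other values contributes a factor $1/q$. Summing over $u_t$ therefore multiplies the total by at most $t$.

Fix a list $\Lambda=\Lambda(i,a,y)$ and inputs $v^1,\dots,v^m$ that equal $a$ on $\mathcal N_i$. They all lie in $\Lambda$ exactly when
$$h_k(v_k^t)=y_k-\phi_k(v^t)\qquad\text{for all }k\in D,\ t\in[m].$$
The right-hand sides are not random, so this event has probability at most $\prod_{k\in D}q^{-s(v_k^1,\dots,v_k^m)}$.

Sum over all such $m$-tuples. The set $D$ is disjoint from $\mathcal N_i$. Each coordinate in $D$ contributes at most $m^m$ by (4), and each of the $K-n_i-d$ other free coordinates contributes $q^m$. Hence
$$\mathbb E\,|\Lambda|^m\le\big(m^dq^{K-n_i-d}\big)^m.$$
By Markov's inequality, $\Lambda$ violates the stated bound with probability at most $(4H)^{-m}$. There are at most $Hq^K=H2^m$ lists, so some list violates it with probability at most $2^{-m}<1$. ∎

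Fix such masks, and let $\ell=4H(KV)^Kq^{K-\nu(P)-d}$. Join two distinct inputs by an edge if they lie in a common list. Each input lies in at most $H$ lists, each of size at most $\ell$. Greedy coloring therefore gives a proper coloring with at most $H\ell$ colors. The server broadcasts $Y(v)$ and the color of $v$, using
$$T_0=dV+\lceil\log(H\ell)\rceil$$
bits.

A relay in $P'$ knows its list, and the members of that list have distinct colors. It thus recovers $v$, and the relays in $P'$ serve all users outside $D$. For $k\in D$, one relay in $\mathcal A_k$ computes $w_k=Y_k-h_k(v_k)$ and sends it to user $k$.

### C. Main Results

The two constructions prove the following.

**Theorem 1.** Let the topology be as in Section II, and let $c=\lceil\log H\rceil+1$. For every $P$, $V$ and $\phi$, there are schemes that are correct at all inputs, have $\sum_ib_i=KV$, and satisfy the following bounds.

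(a) For each cover $S\supseteq P$, one scheme has
$$\sum_{i=1}^HT_i\le U(S)V+H(c+1),\qquad T_0\le(K-\nu(S))V+c.$$

(b) Another scheme has
$$\sum_{i=1}^HT_i=KV,\qquad T_0\le(K-\nu(P))V+K\log(KV)+2\log H+3.$$

**Remark 1.** For every cover $S$, the pair $(U(S),K-\nu(S))$ is at most (1) in both coordinates. For the downlink, $\sum_z\min_i|\mathcal N_i\cap\mathcal I_z|\le n_{\min}\le\nu(S)$. For the uplink, let $R_i$ be the contribution of relay $i$ to (1), and let $j\notin B$. No user counted by $e(B)$ belongs to $\mathcal N_j$, so
$$R(B)\ge\sum_{z=1}^{H-1}\sum_{i\in B}\alpha_i^z|(\mathcal N_i\setminus\mathcal N_j)\cap\mathcal I_z|\ \ge\sum_{k:\mathcal A_k\subseteq B}\ \sum_{i\in\mathcal A_k}\alpha_i^{|\mathcal A_k|}\ge e(B).$$
Thus the rates of [1] are feasible for (3).

The next theorem shows that, for almost every update function, any scheme must pay nearly the cost of one of the two constructions.

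**Theorem 2.** Fix a topology as in Section II and a number $\delta\in(0,1]$. There are constants $C$ and $V_0$, depending only on $K,H,\delta$, such that for $V\ge V_0$ all but a fraction $2^{-2^{KV}}$ of the functions $\phi:Q^K\to Q^K$ have the following property. For every $P$, every scheme that is correct at a fraction at least $\delta$ of the inputs and has
$$\sum_{i=1}^Hb_i\le\Big(K+\frac1{4H}\Big)V \tag{5}$$
satisfies at least one of these two alternatives.

(a) There is a cover $S\supseteq P$ such that
$$T(B)\ge e(B)V-C\ \text{ for all }B\subseteq[H]\text{ with }S\not\subseteq B,\qquad T_0\ge(K-\nu(S))V-C.$$

(b) The message lengths satisfy
$$T(B)\ge e(B)V-C\ \text{ for all }B\subseteq[H],\qquad T_0\ge(K-\nu(P))V-\log V-C.$$

*Proof:* The proof is given in Appendix A-A. ∎

**Corollary 1.** For every topology as in Section II and every $P$, the worst-case load region of Definition 2 is
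$$\mathcal L(P)=\big\{L_{\rm up}\ge K,\ L_{\rm down}\ge K-\nu(P)\big\}\ \cup\bigcup_{\text{covers }S\supseteq P}\big\{L_{\rm up}\ge U(S),\ L_{\rm down}\ge K-\nu(S)\big\}.$$

*Proof:* The proof is given in Appendix A-B. ∎

**Remark 2.** For $P=[H]$, the only corner is $(U([H]),K-n_{\min})$, in agreement with [5], [6]. The bounds (2) remain valid in that case. For $P=\emptyset$, the least downlink load is $K-n_{\max}$. For example, if $\mathcal N_1=[K-1]$ and $\mathcal N_2=\{K\}$, the optimal pair falls from $(K,K-1)$ to $(K,1)$.

**Remark 3.** The region need not be convex. Time sharing would require $\phi$ to act separately on parts of the IVs, which a general update does not do. A structured update, such as a linear or coordinatewise one, may admit pairs outside $\mathcal L(P)$. Theorem 1 applies to such updates, but we do not claim that it is optimal for them.

We now turn to the symmetric topology of [1, Theorem 3], for which the bounds (2) are attained when $P=[H]$.

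**Theorem 3.** Let $1\le r\le H-1$. Suppose that each $r$-subset of $[H]$ is the relay set of exactly $K/\binom Hr$ users. Then $\mathcal L(\emptyset)$ has the single corner
$$L_{\rm up}=\frac{K(H-r)}H+\frac{K\binom{H-r}{r}}{(H-r)\binom Hr},\qquad L_{\rm down}=\frac{K(H-r)}H.$$
For $r\ge2$, this uplink load is strictly less than $K(H-r)/(H-1)$. For $r>H/2$, it equals the downlink load.

*Proof:* The proof is given in Appendix B. ∎

For a general $\phi$, the masking scheme is an existence result and uses tables of exponential size. Two natural classes of updates admit explicit masks.

**Proposition 1.** Let $P=\emptyset$. In each case below, there is a zero-error scheme with $\sum_{i=1}^HT_i=\sum_ib_i=KV$.

(a) If $\phi$ is affine over $Q$, then $T_0=(K-n_{\max})V$ suffices. The largest relay decodes by solving one linear system.

(b) Suppose that IVs and models lie in $\{0,\dots,2^\beta-1\}^p$, with $V=p\beta$, and that $\|\phi(u)-\phi(v)\|_\infty\le\kappa\|u-v\|_\infty$ for all $u,v$. For any integer $\lambda>2\kappa$,
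$$T_0=(K-n_{\max})\Big(1+\frac{\lceil\log(\lambda+1)\rceil}\beta\Big)V$$
suffices. The largest relay recovers $v$ with $\beta$ evaluations of $\phi$.

For a given cover, (3) can be solved in polynomial time [8]. Choosing the best cover is harder.

**Proposition 2.** Given a topology and an integer $t$, it is NP-hard to decide whether $\mathcal L(\emptyset)$ contains a pair with $L_{\rm up}\le t$.

Both propositions are proved in Appendix C.

## V. Numerical Results

The table lists pairs $(L_{\rm up},L_{\rm down})$ computed from the formulas above. We report no training experiments.

| Network | Scheme of [1] | Optimum for $P=[H]$ | Corners of $\mathcal L(\emptyset)$ |
|---|---|---|---|
| Section III | $(8.5,7)$ | $(7,7)$ | $(5.5,5)$ and $(10,3)$ |
| Disjoint sets $\mathcal N_i$ of sizes $15,4,1$ | $(20,19)$ | $(20,19)$ | $(20,5)$ |
| Symmetric, $H=4$, $r=2$, $K=6$ | $(4,3)$ | $(4,3)$ | $(3.5,3)$ |
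| Symmetric, $H=5$, $r=3$, $K=10$ | $(5,4)$ | $(5,4)$ | $(4,4)$ |

To verify the first row, take $S=\{1,2,5\}$. Adding the constraints for $\{2,3,5\}$, $\{1,4,5\}$ and $\{1,2,3,4\}$ gives $2\sum_iR_i\ge2+4+5$, so $U(S)=5.5$. Every other cover contains relay 3 or relay 4, and then both of its loads are at least 6. For $P=[H]$, the vector $(3,2,0,1,1)$ is feasible and meets the bound $K-n_3=7$.

## VI. Conclusion

We determined the relay–server load region of hierarchical MTL for one iteration and long IVs, in the worst case over the update function and with the user links of [1]. Either a covering set of relays recovers the IVs, or the server recovers them and broadcasts masked models. For almost all update functions, no other scheme saves more than $O(\log V)$ bits. It remains open to find the region for coordinatewise updates, and to determine how much a larger relay-to-user load can help.

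## Appendix A: Proofs of Theorem 2 and Corollary 1

### A. Proof of Theorem 2

Let $N=q^K$, and let $\phi$ be a uniformly random function, so that its $N$ values are independent and uniform. Every scheme below satisfies (5). The notation $o(N)$ refers to $V\to\infty$, with bounds that depend only on $K$ and $H$.

We begin with two lemmas. A *predictor* consists of a set $J\subseteq[K]$ and, for each input $v$, a possibly empty set $\Pi(v)\subseteq Q^J$. It *hits at* $v$ if $\phi(v)_J\in\Pi(v)$. It has *gain* $t>0$ if $|\Pi(v)|\le2^{-t}q^{|J|}$ for all $v$.

**Lemma 2.** Fix a family of at most $2^{aN}$ predictors of gain $t$, and suppose that $\eta t\ge a+3$. With probability at least $1-2^{-2N}$, every member of the family hits at fewer than $\eta N$ inputs.

*Proof:* A predictor hits at all points of a given set of at least $\eta N$ inputs with probability at most $2^{-\eta tN}$. Take a union bound over the at most $2^N$ sets and the at most $2^{aN}$ predictors. ∎

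A *cell* of relay $i$ is a nonempty fiber of the map $v\mapsto Z_i(v)$.

**Lemma 3.** For every scheme and every $B\subseteq[H]$, the tuple $(X_1,\dots,X_H)$ takes at most $q^{K-e(B)}2^{T(B)}$ values. Moreover, suppose that $\mathcal G\subseteq Q^K$ has at least $\gamma N$ points and meets each cell of relay $i$ in at most $M$ points. Then
$$T_0\ge(K-n_i)V-\log\frac M\gamma,\qquad T(B)\ge e(B)V-\log\frac M\gamma\quad\text{whenever }i\notin B.$$

*Proof:* Consider the IVs $v_k$ with $\mathcal A_k\not\subseteq B$, together with the messages $X_j$ for $j\in B$. These data take at most $q^{K-e(B)}2^{T(B)}$ values. They include $v_{\mathcal N_j}$ for every $j\notin B$, so they determine all the uplink messages. This proves the first claim.

If $i\notin B$, the same data determine $Z_i$, so relay $i$ has at most $q^{K-e(B)}2^{T(B)}$ cells. It also has at most $q^{n_i}2^{T_0}$ cells. On the other hand, at least $\gamma N/M$ cells are needed to contain $\mathcal G$. Taking logarithms gives both inequalities. ∎

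*Step 1: Active relays and light users.* A user may hear almost all the relay messages, and then it has too many possible decoders to count. We first isolate the users for which this does not happen.

Call relay $i$ *active* if $b_i\ge V/(2H)$. The inactive relays together send at most $V/2$ bits to the users. Call user $k$ *light* if
$$\sum_{i\in\mathcal A_k}b_i\le\Big(K-\frac1{4H}\Big)V.$$
We use three facts.

- **(F1)** A user that is not light is connected to every active relay. Indeed, by (5), a user that misses an active relay is light.
- **(F2)** There are at least $K-n_{\max}\ge1$ light users. If some relay is active, this follows from (F1). Otherwise every user hears at most $V/2$ bits and is light.
- **(F3)** The lengths $b_i$ and the decoders of all light users can be described with $o(N)$ bits. The lengths take $O(\log V)$ bits, and each such decoder is a table of at most $VNq^{-1/(4H)}$ bits.

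*Step 2: A downlink bound for all schemes.* Put $t_1=\log((K+1)V)+5/\delta$. Consider any scheme with
$$T_0\le(K-n_{\max})V-t_1. \tag{6}$$
Let $J$ be its set of light users. Let $\Pi(v)$ be the set of outputs of these users when each relay $i$ holds $v_{\mathcal N_i}$ and the server message ranges over $\{0,1\}^{T_0}$. Then $|\Pi(v)|\le2^{T_0}$, so by (F2) and (6) this predictor has gain $t_1$. It hits wherever the scheme is correct.

The predictor is determined by $T_0$, the data in (F3), and the maps $g_i$. In particular, it does not depend on the server's encoder. The tables of the $g_i$ take at most
$$\sum_ib_i\,q^{n_i}2^{T_0}\le(K+1)V\,N\,2^{-t_1}\le N$$
bits. For large $V$, the schemes satisfying (6) thus give a family of at most $2^{2N}$ predictors. This family is defined without reference to $\phi$.

Since $\delta t_1\ge5$, Lemma 2 applies with $a=2$ and $\eta=\delta$. With probability at least $1-2^{-2N}$, the following holds.

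**(E1)** Every scheme that is correct at $\delta N$ or more inputs has $T_0>(K-n_{\max})V-t_1$.

*Step 3: Schemes in which the server learns too little.* Put
$$\eta=\frac{\delta}{2K},\qquad M=\frac{16(K+1)}{\eta}.$$
Call a scheme *deficient* if $(X_1,\dots,X_H)$ takes at most $N/M$ values. Call a cell *large* if it has more than $M$ points, and *small* otherwise. Each relay has at most $N/M$ large cells.

Take a deficient scheme and a light user $k$. Let $F_k$ be the set of inputs that lie in a large cell of every active relay in $\mathcal A_k$. Define a predictor with $J=\{k\}$ as follows. For $v\notin F_k$, let $\Pi(v)=\emptyset$. For $v\in F_k$, let $\Pi(v)$ be the set of outputs of user $k$ when its active relays send their true messages and its inactive relays send arbitrary messages.

Then $|\Pi(v)|\le2^{V/2}$, so this predictor has gain $V/2$. It hits at every input of $F_k$ at which the scheme is correct.

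We now count these predictors. Relabeling the values of $X_0,\dots,X_H$ changes neither the cells nor the predictor. Each of these messages takes at most $N$ values, so we may use labels of $KV$ bits. The predictor is determined by the following data.

1. The index $k$ and the data in (F3), which take $o(N)$ bits.
2. The tables of $\psi_1,\dots,\psi_H$. Since $n_i\le K-1$, they take at most $HKVN/q=o(N)$ bits.
3. The table of $\psi_0$ on the range of $(X_1,\dots,X_H)$, which takes at most $KVN/M$ bits. Together with item 2, this determines all the cells.
4. The value of each $g_i$ on each large cell of relay $i$. These take at most $(K+1)VN/M$ bits in total.

For large $V$, the total is at most $aN$ bits with $a=\eta V/8+1$, and $\eta V/2\ge a+3$. By Lemma 2, with probability at least $1-2^{-2N}$, the following holds.

**(E2)** For every deficient scheme and each of its light users $k$, the scheme is correct at fewer than $\eta N$ inputs of $F_k$.

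*Step 4: The two alternatives.* Both (E1) and (E2) hold for all but a fraction $2\cdot2^{-2N}\le2^{-N}$ of the functions $\phi$. Fix such a function, a set $P$, and a scheme whose set $\mathcal C$ of correct inputs has at least $\delta N$ points. Put
$$C=\log\frac{2^{H+1}M}{\delta}+\log(K+1)+\frac5\delta.$$
A relay in $P$ recovers $v$ on $\mathcal C$, so each of its cells contains at most one point of $\mathcal C$.

Suppose first that the scheme is not deficient. The first part of Lemma 3 gives $T(B)\ge e(B)V-\log M$ for every $B$. If $P=\emptyset$, then (E1) gives the downlink bound in (b). If $P\neq\emptyset$, that bound follows from Lemma 3 applied to $\mathcal C$ and a relay $i\in P$ with $n_i=\nu(P)$. So alternative (b) holds.

Suppose now that the scheme is deficient. By (E2), at least $\delta N-K\eta N=\delta N/2$ points of $\mathcal C$ lie outside $F_k$ for every light user $k$. For each such point $v$, let
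$$S(v)=P\cup\{i:\ i\text{ is active and }v\text{ lies in a small cell of relay }i\}.$$
Every light user $k$ is connected to an active member of $S(v)$, because $v\notin F_k$. By (F2), $S(v)$ therefore has an active member. By (F1), this member is connected to every user that is not light. Hence $S(v)$ is a cover.

By the pigeonhole principle, $S(v)$ equals one cover $S\supseteq P$ on a set $\mathcal G\subseteq\mathcal C$ of at least $\delta N/2^{H+1}$ points. If $i\in P$, each cell of relay $i$ contains at most one point of $\mathcal G$. If $i\in S\setminus P$, only small cells of relay $i$ meet $\mathcal G$. Lemma 3 thus applies to every $i\in S$, with this $M$ and with $\gamma=\delta/2^{H+1}$. Every $B\not\supseteq S$ omits some $i\in S$, so alternative (a) holds. ∎

### B. Proof of Corollary 1

Theorem 1 shows that the stated set is achievable, since its additive terms are $o(V)$.

Conversely, let $(L_{\rm up},L_{\rm down})$ be achievable, and let $0<\epsilon\le1/(4H)$. For large $V$, choose a function $\phi$ with the property in Theorem 2 for $\delta=1$, and take the scheme given by Definition 2.

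Under alternative (a), the numbers $R_i=(T_i+C)/V$ are feasible for (3), so $\sum_{i=1}^HT_i\ge U(S)V-HC$. Under alternative (b), the choice $B=[H]$ gives $\sum_{i=1}^HT_i\ge KV-C$. Together with the bounds on $T_0$, and with $V$ large enough, this places $(L_{\rm up}+2\epsilon,L_{\rm down}+2\epsilon)$ in the stated set. That set is a finite union of closed quadrants, so we may let $\epsilon\to0$. ∎

## Appendix B: Proof of Theorem 3

Here $e(B)=f(|B|)$, where
$$f(t)=K\binom tr\Big/\binom Hr.$$
The function $f$ is convex on the nonnegative integers, with $f(0)=0$ and $f(H-1)=K(H-r)/H$. All relays have $rK/H$ users, so every quadrant in Corollary 1 has the same downlink bound $f(H-1)$.

A set is a cover exactly when it has at least $s=H-r+1\ge2$ elements. Also, $U(S)\le K$, and $U(S)$ is nondecreasing under inclusion. It therefore suffices to compute $U(S)$ for $|S|=s$. Put $\alpha=f(s-1)/(s-1)$. We show that $U(S)=f(H-1)+\alpha$, which is the stated uplink load.

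For the lower bound, add the constraints for the sets $S\setminus\{i\}$ over $i\in S$. This gives $R(S)\ge s\alpha$, so $R_i\ge\alpha$ for some $i\in S$. The constraint for $[H]\setminus\{i\}$ then gives $R([H])\ge f(H-1)+\alpha$.

For the upper bound, give rate $\alpha$ to each relay in $S$. If $s<H$, give each other relay the rate
$$\alpha'=\frac{f(H-1)-f(s-1)}{H-s},$$
which is at least $\alpha$ by convexity. The total rate is $f(H-1)+\alpha$.

A set $B\not\supseteq S$ has at most $s-1$ members in $S$. Hence $R(B)$ is at least the value at $|B|$ of the piecewise linear interpolation of $f$ through the points $0$, $s-1$ and $H-1$. By convexity, this value is at least $f(|B|)$, so the rates are feasible.

Finally,
$$\frac{K(H-r)}{H-1}=f(H-1)+\frac{f(H-1)}{H-1},$$
and $f(t)/t$ is a fixed positive multiple of $\binom{t-1}{r-1}$. For $2\le r\le H-1$, we have $\binom{H-r-1}{r-1}<\binom{H-2}{r-1}$, which gives the strict inequality. For $r>H/2$, we have $\alpha=0$. ∎

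## Appendix C: Proofs of Propositions 1 and 2

### A. Proof of Proposition 1

We follow Section IV-B without the color. Let $D$ be the set of users outside a fixed largest relay. It suffices to show that this relay recovers $v_D$.

(a) Write $\phi(v)=Av+\phi(0)$, and let $A_{DD}$ be the principal submatrix of $A$ indexed by $D$. Choose $\lambda_k\in\{0,1\}$ for $k\in D$ in order, so that each leading principal minor of $A_{DD}+\operatorname{diag}(\lambda_k)$ is nonzero. This is possible because each new minor is an affine function of the new $\lambda_k$ whose slope is the preceding minor, with the empty minor equal to 1.

The server sends $Y_k=w_k+\lambda_kv_k$ for $k\in D$. After subtracting the known terms, the largest relay has an invertible linear system for $v_D$.

(b) The server sends $Y_k=w_k+\lambda v_k$ for $k\in D$, computed over the integers. Each entry takes $\beta+\lceil\log(\lambda+1)\rceil$ bits.

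The largest relay keeps an estimate $u$ that equals $v$ outside $D$ and starts with $u_D=0$. In each step, it simultaneously replaces every $u_k$, $k\in D$, by
$$\frac{Y_k-\phi_k(u)}\lambda=v_k+\frac{\phi_k(v)-\phi_k(u)}\lambda,$$
rounded entrywise to a nearest element of $\{0,\dots,2^\beta-1\}$.

If the error $E=\|u-v\|_\infty$ is zero, it stays zero. Otherwise the new error is an integer that is at most $\kappa E/\lambda+1/2<(E+1)/2$, and hence at most $E/2$. The initial error is less than $2^\beta$, so $u=v$ after $\beta$ steps. ∎

### B. Proof of Proposition 2

We reduce from Set Splitting, which is NP-complete [15, Problem SP4]. Given nonempty sets $E_1,\dots,E_m\subseteq[h]$, with $m\ge1$ and $h\ge2$, it asks whether some $S'\subseteq[h]$ meets every $E_j$ and contains none of them.

Let $\deg(i)$ be the number of these sets that contain $i$. Take relays $0,1,\dots,h$ and the following users:

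- one *set user* with relay set $E_j$, for each $j\in[m]$;
- one user with relay set $\{0\}$;
- $2m-\deg(i)\ge m$ users with relay set $\{0,i\}$, for each $i\in[h]$.

No relay reaches all users, every relay $i\ge1$ has $2m$ users, and $K>3m$. By Corollary 1, it suffices to show that a splitting exists exactly when some cover has $U(S)\le K-2m$.

Suppose that $S$ is such a cover, and let $R$ be optimal in (3). The cover contains relay 0 and meets every $E_j$. For $i\in S\setminus\{0\}$, the constraint for the set of all other relays forces $R_i=0$. The set $E_j$ omits relay 0, so $R(E_j)\ge e(E_j)\ge1$, and hence $E_j\not\subseteq S$. Thus $S\setminus\{0\}$ is a splitting.

Conversely, let $S'$ be a splitting, so that $S=S'\cup\{0\}$ is a cover. Assign each set user to one of its relays outside $S'$. For $i\ge1$, let $R_i$ be the number of users assigned to relay $i$, and let $R_0=K-3m$. The total rate is $K-2m$.

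Let $B\not\supseteq S$. The set users counted by $e(B)$ number at most $R(B\setminus\{0\})$. There are three cases.

- If $0\notin B$, then $e(B)$ counts no other users.
- If $0\in B$ and $B$ omits at least two relays, then $e(B)$ counts at most $K-m-2m=R_0$ other users.
- If $B$ omits only one relay $i\ne0$, then $i\in S'$ and $R(B)=K-2m=e(B)$.

In every case $R(B)\ge e(B)$, so $U(S)\le K-2m$. ∎
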